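# Worst-Case Convergence Exponents for Positive Quadratic Networks with Degenerate Effective Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

A positive quadratic network $f_U(x)=\|U^\top x\|_2^2$, with $U\in\mathbb R^{d\times r}$, trains at an exponential rate near a rank-$r$ interpolant whose effective Hessian is positive definite. We study how slow training can be when this Hessian has a single zero eigenvalue.

For $2\le r\le d/2$, we construct a data set with finitely many width-$r$ interpolating predictors. All of them have rank $r$, and every other critical point of the square loss is a strict saddle. From almost every initialization, gradient flow converges to one of these interpolants, with predictor error of exact order
$$t^{-1/(2N-2)},\qquad N\ge 2^{dr/72}.$$
Gradient descent with a sufficiently small fixed step has the same rate.

A known effective Łojasiewicz inequality gives a matching bound, up to the constant multiplying $dr$. Hence, for $2\le r\le d/2$, the best convergence exponent valid for all data sets is $2^{-\Theta(dr)}$. The earlier degenerate examples known to us reach only $2^{-\Theta(d)}$. For $r\ge5$, our data admit a positive definite interpolant, so the slow rate is not inherited from a singular semidefinite program.

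## 1 Introduction

A factorized model can inherit degeneracy from its data, and it can acquire more from its parametrization. We measure this effect for the network
$$f_U(x)=x^\top Qx,\qquad Q=UU^\top,\qquad U\in\mathbb R^{d\times r},$$
trained on the square loss
$$L(U)=\ell(UU^\top),\qquad \ell(Q)=\frac1{2n}\sum_{i=1}^n(x_i^\top Qx_i-y_i)^2. \tag{1.1}$$
Let $\mathcal M_r^+$ be the manifold of rank-$r$ positive semidefinite (PSD) matrices, and put
$$k:=d-r,\qquad D:=\dim\mathcal M_r^+=\frac{r(r+1)}2+kr .$$

Cheng [3] shows that the Euclidean gradient flow of $L$ projects to the Riemannian gradient flow of $\ell$ on $\mathcal M_r^+$. At an interpolant $Q_\star$, its linearization is governed by the effective Hessian
$$H\longmapsto\frac1n\sum_i(x_i^\top Hx_i)^2,\qquad H\in T_{Q_\star}\mathcal M_r^+ . \tag{1.2}$$
That paper proves exponential convergence for coercive measurements near the target, and for strictly feasible commuting measurements at full width. It identifies the kernel of (1.2) but gives no general rate in its presence. This raises two questions.

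> If an interpolant is isolated but its effective Hessian has a kernel, what rate can still be guaranteed? Does strict feasibility, or the absence of spurious local minima, improve the guarantee?

Several sources of polynomial convergence are known. Surplus columns cause it in matrix sensing, with an exponent independent of dimension [17]. Much smaller exponents come from the classical squaring chain
$$c_2=c_1^2,\quad c_3=c_2^2,\quad\ldots,\quad c_M^2=0, \tag{1.3}$$
whose solution has multiplicity $2^M$; see [9]. Such chains underlie Sturm's example of a semidefinite program with large singularity degree [14]. Related examples occur in PSD completion [15] and in bar frameworks with high-order flexes [7, 16]. Ding [5] recently connected the growth of overparameterized factorized objectives with singularity degree.

In the matrix and framework examples, each row of the factor supports a bounded number of squarings. The resulting order of degeneracy is $2^{O(d)}$, and Sturm's error bound shows that a convex PSD feasibility problem cannot exceed this order. For the factorized loss, the general inequality of D'Acunto and Kurdyka [4] allows order $2^{O(dr)}$. We know of no earlier example that goes beyond $2^{O(d)}$.

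We show that the larger order is attained. For every $2\le r<d$, Theorem 3.6 gives $n=D$ samples for which every second-order critical point interpolates and almost every trajectory satisfies
$$\|Q(t)-Q_\infty\|_F\asymp t^{-1/(2N-2)},\qquad \log_2N\ge\frac{k\min(r,k)}{36}. \tag{1.4}$$
At $r=\lfloor d/2\rfloor$, the exponent is $2^{-\Theta(d^2)}$. When $\min(r,k)\ge5$, the labels are $y_i=\|x_i\|^2$. The identity matrix then interpolates, so the convex problem has singularity degree zero. Corollary 4.2 concludes that the worst-case exponent is $2^{-\Theta(dr)}$ for $2\le r\le d/2$.

The main obstacle is that the data see only inner products of rows of $U$. Each inner product sums $r$ scalar products, and the early, large variables of (1.3) tend to hide the later ones. We write the chain into an array in reading order and take inner products with a sheared copy of the array. Every unwanted product then contains a later variable and has higher order.

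The index pattern of this shear is familiar from the Ruzsa–Szemerédi construction [11] and from Strassen's degeneration of matrix multiplication into independent products [13]. Here it is used to run the products in sequence. We then realize the chain with rank-one measurements and choose the input lengths to remove all spurious minima:
$$\text{sheared chain}\Longrightarrow\text{high contact order}\Longrightarrow\text{slow local rate}\Longrightarrow\text{slow rate almost everywhere}.$$

These are worst-case, asymptotic statements. The data are specially chosen, and the global conclusion uses input lengths on widely separated scales. For $r$ close to $d$, our bounds do not match.

Section 2 relates training rates to an order of contact. Section 3 constructs the data and proves (1.4). Section 4 gives the complementary bounds, and Section 5 lists the remaining questions.

## 2 Contact Order and Local Training Rates

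We write $A\asymp B$ when $A/B$ lies between two positive constants. These constants may depend on the data, the step size and the trajectory. A *second-order critical point* has zero gradient and PSD Hessian. A critical point that is not second-order critical is a *strict saddle*.

### 2.1 Contact order

**Definition 2.1 (Contact order).** Let $\Phi=(\Phi_1,\ldots,\Phi_n)$ be real analytic on a $\nu$-dimensional manifold and vanish at a point $P$. We say that $\Phi$ has *contact order* $N\ge2$ at $P$ if:

1. some $\nu-1$ components, collected in a vector $z$, have independent differentials at $P$;
2. the smallest order to which the other components vanish at $P$ along the curve $\{z=0\}$ is $N$.

Complete $z$ to coordinates $(u,z)$ centered at $P$. Each remaining component equals its value at $(u,0)$ plus $O(\|z\|)$. Hence
$$\|\Phi\|^2\asymp u^{2N}+\|z\|^2. \tag{2.1}$$
In particular, $N$ is independent of the choice of $z$, and it is unchanged when the components are multiplied by nonzero constants.

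The contact order of a rank-$r$ interpolant is that of the residuals $x_i^\top Qx_i-y_i$ on $\mathcal M_r^+$. The kernel of their differential is the kernel of (1.2). Thus an interpolant has a contact order exactly when it is isolated in $\mathcal M_r^+$ and its effective Hessian has a one-dimensional kernel.

### 2.2 The local rate

The following rate is the one suggested by the usual center-manifold reduction. We give one proof for both flow and descent. Both algorithms induce maps on predictors [3, Section 2].

**Theorem 2.2 (Rate at a degenerate interpolant).** Let $Q_\star\in\mathcal M_r^+$ be an interpolant of contact order $N$, and let $\eta>0$ be sufficiently small. Let $\Psi$ be the predictor map induced either by gradient flow for time $\eta$ or by one gradient step of size $\eta$. There is a null set $\mathcal N\subset\mathcal M_r^+$ such that every orbit $Q_j$ of $\Psi$ converging to $Q_\star$ either meets $\mathcal N$ or satisfies
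$$\|Q_j-Q_\star\|_F\asymp j^{-1/(2N-2)},\qquad \ell(Q_j)\asymp j^{-N/(N-1)} .$$

*Proof.* By (2.1) and the Morse lemma with a parameter, there are smooth coordinates $(u,v)$ in which
$$\ell=\varphi(u)+\|v\|^2 .$$
Here $\varphi(u)$ is the local minimum of $\ell(u,\cdot)$, so it is analytic and $\varphi(u)\asymp u^{2N}$. With $q:=2N-1\ge3$, this gives $|\varphi'(u)|\asymp|u|^q$.

Let $\Gamma\succ0$ be the inverse quotient metric in these coordinates. Both maps have the form
$$(u^+,v^+)=(u,v)-\eta\,\Gamma\nabla\ell+O(\eta^2\|\nabla\ell\|).$$
For small $\eta$, it follows that near the origin
$$\|v^+\|\le(1-c\eta)\|v\|+C\eta|u|^q,\qquad |u^+-u|\le C\eta(\|v\|+|u|^q), \tag{2.2}$$
$$\ell-\ell^+\asymp\|v\|^2+|u|^{2q}. \tag{2.3}$$

Suppose first that $\|v_j\|\ge u_j^2$ for all large $j$. Then $|u_j|^q=o(\|v_j\|)$, and (2.2) shows that the orbit is $O((1-c\eta/2)^{j/2})$. The derivative of $\Psi$ at $Q_\star$ has a simple eigenvalue $1$, and its other eigenvalues lie in $(0,1)$. By the strong stable manifold theorem [12], the geometrically convergent orbits eventually lie in a fixed $C^1$ hypersurface. Take this hypersurface as $\mathcal N$.

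Otherwise $\|v_j\|<u_j^2$ for arbitrarily large $j$. Under this inequality, (2.2) gives, with a larger $C$,
$$\|v^+\|\le u^2(1-c\eta+C\eta|u|),\qquad |u^+|\ge|u|(1-C\eta|u|).$$
The inequality therefore persists once $|u|$ is small. From then on, the ratio $\varrho=\|v\|/|u|^q$ satisfies
$$\varrho^+\le\frac{(1-c\eta)\varrho+C\eta}{(1-C\eta|u|)^q}\le\Big(1-\frac{c\eta}2\Big)\varrho+2C\eta ,$$
so it stays bounded.

Thus $\ell_j\asymp u_j^{2N}$ and $\|Q_j-Q_\star\|_F\asymp|u_j|$. Equation (2.3) becomes $\ell_j-\ell_{j+1}\asymp\ell_j^{\,2-1/N}$. The increments of $\ell_j^{-(N-1)/N}$ then lie between positive constants, which proves both rates. ∎

For the flow, the same rates hold at intermediate times, because the displacement during one interval is $O(|u_j|^q)$ and the loss is monotone.

### 2.3 Isolation under reweighting

A small perturbation can split a degenerate minimum into several. The next lemma rules this out for the perturbations we use.

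**Lemma 2.3 (Uniform isolation).** Let $(z^\tau(\xi),h^\tau(\xi))\in\mathbb R^{\nu-1}\times\mathbb R$ be analytic in $(\tau,\xi)\in\mathbb R\times\mathbb R^\nu$ near the origin. Suppose that for every small $\tau$, including $\tau=0$, it has contact order $N$ at $\xi=0$, with $z^\tau$ as the independent components. Then there is a neighborhood $\mathcal O$ of $0$ such that, for all small $\tau$ and all weights $\omega_i\ge1$, the origin is the only critical point in $\mathcal O$ of
$$\sum_i\omega_i(z_i^\tau)^2+(h^\tau)^2 .$$

*Proof.* Choose a linear function $u$ that completes $z^0$ to a coordinate system. Then $(u,z^\tau)$ is a coordinate system for all small $\tau$. We drop the superscript; all estimates below are uniform in $\tau$ and $\omega$. We have $h(u,0)=\gamma u^N+O(|u|^{N+1})$, with $|\gamma|$ bounded away from zero.

At a critical point,
$$\omega_iz_i=-h\,\partial_{z_i}h,\qquad h\,\partial_uh=0 .$$
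If $h=0$, then $z=0$, and hence $u=0$.

Suppose $h\ne0$. Then $\|z\|\le C|h|$, and Taylor expansion at $(u,z)$ gives
$$h(u,0)=h\Big(1+\sum_i\omega_i^{-1}(\partial_{z_i}h)^2+O(|h|)\Big).$$
In a small neighborhood, this yields $0<|h|\le2|h(u,0)|$. Thus $u\ne0$ and $\|z\|=O(|u|^N)$. Consequently
$$\partial_uh(u,z)=N\gamma u^{N-1}+O(|u|^N)\ne0,$$
a contradiction. ∎

**Lemma 2.4 (Weighted scaling).** Let $\delta_\tau\xi=(\tau^{\alpha_1}\xi_1,\ldots,\tau^{\alpha_\nu}\xi_\nu)$, with positive integer exponents and $\alpha_1=1$. Let $\Phi:\mathbb R^\nu\to\mathbb R^\nu$ be analytic. Suppose that, for positive integers $\beta_i$ with $N:=\beta_\nu\ge2$:

1. the functions $\Phi_i^\tau(\xi):=\tau^{-\beta_i}\Phi_i(\delta_\tau\xi)$ extend analytically to $\tau=0$;
2. the map $\xi\mapsto(\xi_1,\Phi^0_1,\ldots,\Phi^0_{\nu-1})$ is a diffeomorphism of $\mathbb R^\nu$;
3. $\Phi_\nu^0(\zeta)\ne0$, where $\zeta$ is the preimage of $(1,0,\ldots,0)$ under that map.

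Then $\Phi$ has contact order $N$ at $0$. Moreover, given a bounded set, $\|\Phi^\varepsilon\|^2$ has no nonzero critical point in that set for all sufficiently small $\varepsilon>0$.

*Proof.* We use the identity
$$\Phi_i^\tau(\delta_t\xi)=t^{\beta_i}\Phi_i^{\tau t}(\xi). \tag{2.4}$$
The implicit function theorem gives an analytic curve $\zeta(\tau)$ through $\zeta$, with first coordinate $1$, such that $\Phi_i^\tau(\zeta(\tau))=0$ for $i<\nu$.

For small $\tau$, these $\nu-1$ components have independent differentials at $0$. By (2.4), their zero curve is $t\mapsto\delta_t\zeta(\tau t)$. Along this curve the last component is
$$t^N\big(\Phi_\nu^0(\zeta)+O(t)\big).$$
So $\Phi^\tau$ has contact order $N$ for all small $\tau$. Rescaling gives the same for $\Phi$.

Taking $\tau=0$ in (2.4), we obtain
$$\frac{d}{dt}\Big|_{t=1}\|\Phi^0(\delta_t\xi)\|^2=2\sum_i\beta_i\Phi_i^0(\xi)^2 .$$
Every critical point of $\|\Phi^0\|^2$ is therefore a zero of $\Phi^0$. By assumption 2 it has the form $\delta_t\zeta$, and assumption 3 forces $t=0$.

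As $\varepsilon\to0$, critical points of $\|\Phi^\varepsilon\|^2$ in a bounded set must therefore tend to $0$. By Lemma 2.3, they equal $0$ for small $\varepsilon$. ∎

## 3 Squaring Chains under Rank-One Measurements

Split the factor as
$$U=\begin{pmatrix}V\\W\end{pmatrix},\qquad V\in\mathbb R^{r\times r},\quad W\in\mathbb R^{k\times r}.$$
Denote the rows of $V$ by $f_1,\ldots,f_r$ and those of $W$ by $w_1,\ldots,w_k$. For $x\in\{0,\pm1\}^d$, the vector $U^\top x$ is a signed sum of rows. We specify a sample by its residual $\|U^\top x\|^2-y$.

We may attach a weight $\omega>0$ to any squared residual, since this amounts to replacing $(x,y)$ by $(\omega^{1/4}x,\omega^{1/2}y)$. We omit the common factor $1/(2n)$.

### 3.1 Reduction to a product of spheres

For each row $w_\rho$, choose a nonempty set $J_\rho\subseteq\{1,\ldots,r\}$ of *free columns*. The *frame residuals* are
$$\|f_l\|^2-1,\qquad \|f_l+f_{l'}\|^2-2\quad(l<l').$$
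The *row residuals* are
$$\|w_\rho\|^2-1,\qquad \|w_\rho+f_l\|^2-2\quad(l\notin J_\rho).$$
Let $L_1(V)$ and $L_2(V,W)$ be their respective sums of squares.

The frame residuals vanish exactly when $V$ is orthogonal. At $V=I$, the row residuals vanish exactly on the product of spheres
$$Z:=\{W:\text{ each }w_\rho\text{ is a unit vector supported on }J_\rho\}.$$
Their differentials in $W$ are independent on $Z$, since they are equivalent to those of $\|w_\rho\|^2$ and the non-free entries. There are $D-\dim Z$ frame and row residuals in total.

The next two proofs use the standard arguments for rank-deficient factors [8] and quadratic penalties [2].

**Lemma 3.1 (The constraints have no spurious minima).** Every second-order critical point of $L_1$ is orthogonal. Every second-order critical point of $L_2(I,\cdot)$ lies in $Z$.

*Proof.* Each function has the form $\|E(\cdot)\|^2$, where $E$ is a quadratic map that has a zero. At a second-order critical point $P$, the quadratic function $\psi=\langle E(P),E(\cdot)\rangle$ is stationary. Its Hessian is nonnegative on $\ker DE(P)$. It suffices to show that $\psi$ is convex, because then $\|E(P)\|^2=\min\psi\le0$.

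For $L_1$, we have $\psi(V')=\langle G,V'V'^\top\rangle+\text{const}$, with $G$ symmetric and $GV=0$. If $V$ is invertible, then $G=0$. Otherwise choose a unit vector $v$ with $Vv=0$. Every direction $\xi v^\top$ lies in $\ker DE(V)$, so $G\succeq0$.

For $L_2(I,\cdot)$, the rows decouple. In one row, $\psi(w)$ is $\gamma\|w\|^2$ plus an affine function of the non-free entries. Choose a free entry. If it is nonzero at $P$, stationarity gives $\gamma=0$. If it is zero, its coordinate direction lies in $\ker DE(P)$, so $\gamma\ge0$. ∎

**Proposition 3.2 (Lifting from the spheres).** Add $\dim Z$ further weighted samples, and let $L_3(V,W)$ be their weighted sum of squared residuals. Suppose that $L_3(I,\cdot)|_Z$ has finitely many second-order critical points. Suppose also that at each of them the added residuals, restricted to $Z$, vanish with contact order $N$.

Then there are $\mu_1,\mu_2\ge1$ such that the second-order critical points of
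$$\mu_1L_1+\mu_2L_2+L_3$$
are exactly the $O(r)$-orbits of the corresponding factors $(I,W)$. Each represents an interpolant of contact order $N$.

*Proof.* **Local structure.** Near these predictors, the pairs $(V,W)$ with $V$ symmetric positive definite form a chart on $\mathcal M_r^+$. In this chart, the frame and row residuals cut out $\{I\}\times Z$ with independent differentials. The full system therefore has contact order $N$.

Apply Lemma 2.3 to the constant family at each of these interpolants. We obtain an open neighborhood $\mathcal O\subset\mathcal M_r^+$ of the finite set of interpolants that contains no other critical predictor, for any $\mu_1,\mu_2\ge1$. It remains to choose the weights so that all second-order critical points map into $\mathcal O$.

**Boundedness.** Differentiate along $U\mapsto(1+\tau)U$. A squared residual contributes
$$4(\|U^\top x\|^2-y)\|U^\top x\|^2\ge-y^2,$$
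and the contribution of $(\|f_l\|^2-1)^2$ tends to infinity with $\|f_l\|$. For fixed $\mu_2$, this bounds $V$ at all critical points, uniformly in $\mu_1\ge1$.

Now keep $V$ bounded and differentiate along $W\mapsto(1+\tau)W$. The term $L_1$ does not contribute. Each other contribution is bounded below, and that of $(\|w_\rho\|^2-1)^2$ tends to infinity with $\|w_\rho\|$. This bounds $W$. When $V=I$ is held fixed, the bound is uniform in $\mu_2\ge1$.

**Choice of $\mu_2$.** Let $E(W)$ be the vector of row residuals at $V=I$. Consider second-order critical points $W_\mu$ of $\mu\|E\|^2+L_3(I,\cdot)$, converging to $\overline W$ along a sequence $\mu\to\infty$. Dividing by $\mu$ and using Lemma 3.1 gives $\overline W\in Z$.

The multipliers $\lambda_\mu=2\mu E(W_\mu)$ satisfy $\nabla L_3+DE^\top\lambda_\mu=0$. They converge because $DE(\overline W)$ is onto. Every tangent vector to $Z$ at $\overline W$ is a limit of vectors in $\ker DE(W_\mu)$. On that kernel, the Hessian of the penalized function equals the Hessian of $L_3+\langle\lambda_\mu,E\rangle$.

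Passing to the limit shows that $\overline W$ is second-order critical for $L_3(I,\cdot)|_Z$. We can therefore fix $\mu_2$ so large that every second-order critical point of $(\mu_2L_2+L_3)(I,\cdot)$ maps into $\mathcal O$.

**Choice of $\mu_1$.** Let $(\overline V,\overline W)$ be a limit of second-order critical points of the full loss as $\mu_1\to\infty$. Dividing by $\mu_1$ and using Lemma 3.1 shows that $\overline V$ is orthogonal. Variations of $W$ alone show that $\overline W\,\overline V^\top$ is second-order critical for $(\mu_2L_2+L_3)(I,\cdot)$.

The limiting predictor thus lies in $\mathcal O$. By boundedness, all second-order critical points map into $\mathcal O$ once $\mu_1$ is large. ∎

### 3.2 The sheared chain

Let $p,m\ge1$ satisfy
$$r\ge2m+3,\qquad k\ge3p+m-1, \tag{3.1}$$
and put $M=pm$. Number the pairs $(i,l)\in\{1,\ldots,p\}\times\{1,\ldots,m\}$ in reading order:
$$s(i,l)=(i-1)m+l .$$

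Among the rows of $W$, single out
$$A_1,\ldots,A_p,\qquad B_1,\ldots,B_{p+m-1},\qquad C_1,\ldots,C_p .$$
For each $s=s(i,l)$, declare the following three entries free.

| Variable | Row | Column |
|---|---|---|
| $a_s$ | $A_i$ | $l$ |
| $b_s$ | $B_{i+l-1}$ | $l$ |
| $c_s$ | $C_i$ | $m+l$ |

Each row has one further free entry, called its *slack*. It lies in column $2m+1$ for the $A$-rows, in column $2m+2$ for the $B$-rows, and in column $2m+3$ for all remaining rows. Thus $\dim Z=3M$. On $Z$, every $C$-row is orthogonal to all $A$-rows and $B$-rows.

For $s=s(i,l)$, define $q_s:=\langle A_i,B_{i+l-1}\rangle$.

**Lemma 3.3 (Triangularity).** On $Z$, the function $q_s$ equals $a_sb_s$ plus a sum of distinct monomials $a_{s'}b_{s''}$ with $\max(s',s'')>s$. No monomial occurs in two different $q_s$.

*Proof.* The two rows can overlap only in columns $1,\ldots,m$. Hence
$$q_s=\sum_{l'}a_{s(i,l')}\,b_{s(i+l-l',\,l')},$$
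where the sum is over those $l'\le m$ with $1\le i+l-l'\le p$. The term $l'=l$ is $a_sb_s$. If $l'>l$, the first index exceeds $s$. If $l'<l$, then $i+l-l'>i$, so the second index exceeds $s$. Finally, a monomial determines both rows, and the two rows determine $s$. ∎

For example, when $p=m=2$, the first two columns of the $A$-rows and $B$-rows are
$$\begin{pmatrix}a_1&a_2\\a_3&a_4\end{pmatrix},\qquad\begin{pmatrix}b_1&0\\b_3&b_2\\0&b_4\end{pmatrix}.$$
They give
$$q_1=a_1b_1,\qquad q_2=a_2b_2+a_1b_3,\qquad q_3=a_3b_3+a_4b_2,\qquad q_4=a_4b_4 .$$

We now add three samples for each $s=s(i,l)$. Write $s+1=s(i',l')$ when $s<M$. The residuals, with their values at $V=I$ and $W\in Z$, are
$$\begin{aligned}
\|A_i-C_i+f_l+f_{m+l}\|^2-4&=2(a_s-c_s),\\
\|B_{i+l-1}-C_i+f_l+f_{m+l}\|^2-4&=2(b_s-c_s),\\
\|A_i+B_{i+l-1}+C_{i'}-f_{m+l'}\|^2-4&=2(q_s-c_{s+1}).
\end{aligned}\tag{3.2}$$
For $s=M$, replace the third residual by $\|A_p+B_{p+m-1}\|^2-2=2q_M$, and set $c_{M+1}=0$. Give the first two samples weight $3\varepsilon^{-2^s}$ and the third weight $\varepsilon^{-2^{s+1}}$.

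**Proposition 3.4 (Landscape of the sheared chain).** For sufficiently small $\varepsilon>0$, the second-order critical points of $L_3(I,\cdot)|_Z$ are exactly the $2^k$ points with $a=b=c=0$. At each of them, the residuals (3.2) have contact order $2^{pm}$.

*Proof.* **Contact order.** Let $\xi=(c,a,b)\in\mathbb R^{3M}$, and let $\delta_\tau$ multiply $a_s,b_s,c_s$ by $\tau^{2^{s-1}}$. Let $\Phi$ have components
$$\sqrt3(a_s-c_s),\qquad \sqrt3(b_s-c_s),\qquad q_s-c_{s+1},$$
with degrees $\beta$ equal to $2^{s-1}$, $2^{s-1}$ and $2^s$, and with $q_M$ last.

Every extra monomial in Lemma 3.3 has weighted degree
$$2^{s'-1}+2^{s''-1}\ge2^s+1 .$$
Thus $q_s^\tau:=\tau^{-2^s}q_s\circ\delta_\tau$ equals $a_sb_s$ plus these monomials, each multiplied by a positive power of $\tau$.

At $\tau=0$, the value of $c_1$ and all components but the last determine $a_1,b_1,c_2,a_2,b_2,\ldots$ successively, by polynomial formulas. The point $\zeta$ of Lemma 2.4 is the all-ones vector, and $q_M^0(\zeta)=1$. That lemma applies with $N=2^M$. Since $\xi$ is a local coordinate system on $Z$ near each point with $\xi=0$, the contact order follows.

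**A radial estimate.** Put $g=\|\Phi^\varepsilon\|^2$, with $\varepsilon\le1/(20M)$. We claim that
$$\langle\nabla g(\xi),\xi\rangle\le0\quad\Longrightarrow\quad\|\xi\|^2\le480M. \tag{3.3}$$
Let $T=\|a-c\|^2+\|b-c\|^2$. Since $(q-c)(2q-c)\ge q^2-\frac54c^2$ for real numbers $q$ and $c$,
$$\tfrac12\langle\nabla g,\xi\rangle=3T+\sum_s(q_s^\varepsilon-c_{s+1})(2q_s^\varepsilon-c_{s+1})\ge3T+\|q^\varepsilon\|^2-\tfrac54\|c\|^2 .$$
Suppose the left side is nonpositive. Then
$$T\le\tfrac12\|c\|^2,\qquad \|q^\varepsilon\|^2\le\tfrac54\|c\|^2,\qquad \|a\|^2+\|b\|^2\le4\|c\|^2+2T\le5\|c\|^2 .$$
The identity $2\langle a,b\rangle=\|c\|^2-T+\|a+b-c\|^2$ gives $\langle a,b\rangle\ge\|c\|^2/4$. By Lemma 3.3, the extra monomials have total absolute value at most
$$\varepsilon\|a\|_1\|b\|_1\le\tfrac52\varepsilon M\|c\|^2\le\tfrac18\|c\|^2 .$$
Hence $\sum_sq_s^\varepsilon\ge\|c\|^2/8$, and so $\|q^\varepsilon\|^2\ge\|c\|^4/(64M)$. It follows that $\|c\|^2\le80M$. Since $\|\xi\|^2\le6\|c\|^2$, this proves (3.3).

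**Second-order critical points.** On $Z$, the loss $L_3$ equals $F(\xi):=4g(\delta_\varepsilon^{-1}\xi)$ and does not involve the slacks. Consider a second-order critical point, and let $\xi_\rho$ collect the non-slack free entries of row $\rho$.

If the slack of that row is nonzero, these entries vary freely, so $\nabla_\rho F=0$. If it is zero, consider the curve that replaces $\xi_\rho$ by $\xi_\rho\cos\tau$ and the slack by $\sin\tau$. The second derivative of the loss along this curve is $-\langle\nabla_\rho F,\xi_\rho\rangle$, which must be nonnegative. Summing over rows gives $\langle\nabla F,\xi\rangle\le0$.

Radial derivatives are invariant under linear changes of variable. By (3.3),
$$\|\delta_\varepsilon^{-1}\xi\|\le\sqrt{480M},\qquad \|\xi\|\le\varepsilon\sqrt{480M}.$$
For small $\varepsilon$, all slacks are therefore nonzero, and $\delta_\varepsilon^{-1}\xi$ is a critical point of $g$ in a fixed ball. Lemma 2.4 gives $\xi=0$.

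Conversely, each of the $2^k$ choices of slack signs with $\xi=0$ is a zero of the loss. ∎

### 3.3 Small width or small corank

When $\min(r,k)\le4$, one squaring per row is enough. The following planar chain is in the spirit of the linkages in [7, 16]. We need its global landscape as well as its contact order.

Take $J_\rho=\{1,2\}$ for every row. Put $o_\rho=f_1$ for odd $\rho$ and $o_\rho=f_2$ for even $\rho$. Add the residuals
$$P_\rho=\|o_\rho+w_\rho+w_{\rho+1}-o_{\rho+1}\|^2-4\quad(\rho<k),\qquad P_k=\|o_k+w_k\|^2-4,$$
with weights $\varepsilon^{-2^{\rho+1}}$.

**Proposition 3.5 (Landscape of the planar chain).** For sufficiently small $\varepsilon>0$, the only second-order critical point of $L_3(I,\cdot)|_Z$ is given by $w_\rho=o_\rho$ for all $\rho$. The residuals have contact order $2^k$ there.

*Proof.* Write $w_\rho=\cos\theta_\rho\,o_\rho+\sin\theta_\rho\,o_{\rho+1}$, and set $\theta_{k+1}=0$. Then
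$$P_\rho=2(\cos\theta_\rho-1)+\theta_{\rho+1}\,\chi(\theta_\rho,\theta_{\rho+1}), \tag{3.4}$$
where $\chi$ is analytic and $\chi(0,0)=4$. Scale $\theta_\rho$ by $\tau^{2^{\rho-1}}$, and give $P_\rho$ degree $2^\rho$. The limiting system is $4\theta_{\rho+1}-\theta_\rho^2$, so Lemma 2.4 applies with $N=2^k$.

Consider any sequence of second-order critical points with $\varepsilon\to0$, taking all angles in $[-\pi,\pi]$. We show by downward induction that $\theta_\rho\to0$. This angle occurs only in $P_\rho$ and $P_{\rho-1}$, and the weight of $P_{\rho-1}$ is negligible compared with that of $P_\rho$. If $\theta_{\rho+1}\to0$, every limit point of $\theta_\rho$ is therefore second-order critical for $(\cos\theta-1)^2$. The only such angle is $0$.

For small angles, (3.4) gives
$$P_\rho\,\langle\nabla P_\rho,\theta\rangle\ge\theta_\rho^4-C\theta_{\rho+1}^2 .$$
Multiply by the weights and sum. At a critical point, the rescaled vector $\vartheta=\delta_\varepsilon^{-1}\theta$ then satisfies $\sum_\rho\vartheta_\rho^4\le C\sum_\rho\vartheta_\rho^2$. It is bounded, so Lemma 2.4 shows that it vanishes for small $\varepsilon$. ∎

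### 3.4 Slow convergence from almost every initialization

**Theorem 3.6 (A benign landscape with an exponentially small convergence exponent).** Let $2\le r<d$ and $k=d-r$. There is an integer $N\ge2$ with
$$\log_2N\ge\frac{k\min(r,k)}{36},$$
and a data set of $n=D$ samples, with the following properties.

1. *Data.* Each input is a positive multiple of a vector in $\{0,\pm1\}^d$ with at most four nonzero entries. If $\min(r,k)\ge5$, then $y_i=\|x_i\|^2$ for every $i$.

2. *Interpolants.* The set of width-$r$ interpolating predictors is finite and nonempty. Each has rank $r$ and contact order $N$. In particular, its effective Hessian has a one-dimensional kernel.

3. *Landscape.* Every critical point of $L$ that does not interpolate is a strict saddle.

4. *Gradient flow.* For almost every $U(0)\in\mathbb R^{d\times r}$, the predictor converges to an interpolant $Q_\infty$, and
$$\|Q(t)-Q_\infty\|_F\asymp t^{-1/(2N-2)},\qquad L(U(t))\asymp t^{-N/(N-1)}\qquad(t\to\infty).$$

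5. *Gradient descent.* For every bounded set of initializations there is $\eta_0>0$ such that, for each $\eta\in(0,\eta_0)$, the conclusions of part 4 hold for gradient descent from almost every point of that set, with $t$ the iteration count.

*Proof.* Put $\kappa=\min(r,k)$. If $\kappa\le4$, use the planar chain, for which $\log_2N=k\ge k\kappa/4$. If $\kappa\ge5$, use the sheared chain with
$$m=\Big\lfloor\frac{\kappa-3}2\Big\rfloor\ge\frac\kappa6,\qquad p=\Big\lfloor\frac{k-m+1}3\Big\rfloor\ge\frac{k-m-1}3\ge\frac k6 .$$
These integers satisfy (3.1), and $\log_2N=pm\ge k\kappa/36$. Part 1 can be read from the listed residuals. Parts 2 and 3 follow from Propositions 3.2, 3.4 and 3.5.

The inputs include a multiple of every coordinate vector, so $L$ is coercive. Choose a bounded open sublevel set $X$ containing the given initializations. For small $\eta$, both the gradient step and the time-$\eta$ flow map send $X$ into itself and have invertible derivative on $X$. Since $L$ is analytic, the bounded flow and descent trajectories converge to critical points [1].

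We use the following result of Lee et al. [10]. For a $C^1$ self-map with everywhere invertible derivative, almost no orbit converges to a fixed point at which the derivative has an eigenvalue of modulus greater than one. Strict saddles are such fixed points for both maps. By part 3, almost every orbit in $X$ converges to an interpolating factor.

Apply Theorem 2.2 at each of the finitely many interpolants. The map $U\mapsto UU^\top$ is a submersion on full-rank factors, and the iterated maps are local diffeomorphisms. The exceptional sets $\mathcal N$ therefore pull back to a null set of initializations. This proves part 5. Exhausting $\mathbb R^{d\times r}$ by countably many sublevel sets proves part 4. ∎

**Remark 3.7 (Role of the weights).** Contact order does not depend on the weights. With all weights equal to one, the inputs lie in $\{0,\pm1\}^d$ and the labels lie in $\{1,2,4\}$. The normal form in the proof of Theorem 2.2 shows that each interpolant is still locally attracting. The slow rate then holds from almost every nearby initialization. The weights serve only to make the conclusion global.

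## 4 Rate Guarantees and the Worst-Case Exponent

### 4.1 Arbitrary data

D'Acunto and Kurdyka [4] prove the following inequality. Let $F$ be a polynomial of degree $e\ge2$ in $\nu\ge2$ variables, with a critical point $P$. Then, near $P$,
$$\|\nabla F\|\ge c\,|F-F(P)|^{1-1/R},\qquad R=e(3e-3)^{\nu-1}. \tag{4.1}$$
The next proposition is a standard consequence.

**Proposition 4.1 (Universal polynomial rate).** Let $dr\ge2$ and $R=4\cdot9^{dr-1}$. For every data set and every initialization, the gradient flow of (1.1) converges, and
$$\|Q(t)-Q_\infty\|_F=O\big(t^{-1/(R-2)}\big).$$

*Proof.* The columns of $U(t)-U(0)$ lie in the span of the inputs. Monotonicity of the loss bounds every $\|U(t)^\top x_i\|$. The trajectory is therefore bounded, and it converges to a critical point $U_\infty$ [1].

Assume the trajectory is not constant, and put $\mathcal E=L(U)-L(U_\infty)$. For large $t$, inequality (4.1) gives
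$$\dot{\mathcal E}\le-c^2\mathcal E^{2-2/R},\qquad \|\dot U\|_F\le-C\frac d{dt}\mathcal E^{1/R}.$$
The first inequality yields $\mathcal E=O(t^{-R/(R-2)})$. Integrating the second yields $\|U(t)-U_\infty\|_F\le C\mathcal E^{1/R}$. ∎

Let $\beta_\star(d,r)$ be the supremum of the exponents $\beta$ with the following property: for every data set, gradient flow from almost every initialization satisfies $\|Q(t)-Q_\infty\|_F=O(t^{-\beta})$.

**Corollary 4.2 (Worst-case exponent).** For $2\le r\le d/2$,
$$9^{-dr}\le\beta_\star(d,r)\le2^{-dr/72}.$$
The same bounds hold if only data sets for which every second-order critical point interpolates are allowed. For $r\ge5$, one may also require a positive definite interpolant.

*Proof.* Proposition 4.1 gives the lower bound. For the upper bound, apply Theorem 3.6, using $k\min(r,k)\ge dr/2$ and $2N-2\ge N$. ∎

**Remark 4.3 (Width one).** The restriction $r\ge2$ in Theorem 3.6 is necessary. Suppose a width-one flow $u(t)$ converges to an interpolating vector $u_\infty$. Put $\Delta=u-u_\infty$, $\alpha_i=x_i^\top u_\infty$ and $\sigma_i=x_i^\top\Delta$. The vector $\Delta$ lies in the span of the inputs. For small $\Delta$,
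$$\langle\nabla L,\Delta\rangle=\frac2n\sum_i\sigma_i^2(2\alpha_i+\sigma_i)(\alpha_i+\sigma_i)\ge\frac2n\sum_i\sigma_i^4\ge c\|\Delta\|^4 .$$
Hence $\|\Delta(t)\|=O(t^{-1/2})$ in every dimension.

### 4.2 One-dimensional kernels

**Proposition 4.4 (Bounds on contact order).** For any data set, a rank-$r$ interpolant of contact order $N$ satisfies
$$N\le\min\big\{2^D,\ (r+1)^{k(k+1)/2}\big\}.$$

*Proof.* Select the $D-1$ independent residuals in Definition 2.1, together with one residual of order $N$ along their zero curve. After complexification, these $D$ equations have an isolated solution of multiplicity $N$. Bézout's inequality bounds the multiplicity of an isolated solution of a square polynomial system by the product of the degrees [6, Section 12.3].

Permute coordinates so that the leading $r\times r$ block of the interpolant is invertible. In the chart $(V,W)$ with $V$ symmetric, the selected residuals are quadratic. This gives $N\le2^D$.

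Alternatively, regard them as linear equations in $Q$. Locally, $\mathcal M_r^+$ is defined by the vanishing of the Schur complement of the leading block. Clearing the determinant gives $k(k+1)/2$ equations of degree $r+1$ with independent differentials. This gives the second bound. ∎

For interpolants with a one-dimensional effective kernel, Theorem 3.6 and Proposition 4.4 determine the largest finite value of $\log N$ within a factor $O(\log d)$, for all $2\le r<d$. When $r\to\infty$ and $r/d\to0$, the construction has $\log_2N=(\frac16-o(1))\,dr$, while the upper bound is $dr$.

## 5 Conclusion

Positive effective curvature gives exponential local convergence. If it is replaced by isolation of the interpolant, then for $2\le r\le d/2$ the best general guarantee is polynomial, with exponent $2^{-\Theta(dr)}$. One zero eigenvalue is enough to attain this order. The slow rate can occur from almost every initialization, on a landscape without spurious minima, and, for $r\ge5$, under strict feasibility.

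Three questions remain. The first is the sharp constant in the exponent. The second is the logarithmic gap between Theorem 3.6 and Proposition 4.4 when $d-r$ is small. The third concerns full width, where our construction does not apply. It would be interesting to know whether almost every full-width trajectory on realizable data has a convergence exponent of at least $2^{-O(d)}$, as the convex error bound suggests.
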